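\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\title{A Truthful Mechanism with Optimal Regret for\\ Biparameter Learning in Online Crowdsourcing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a requester who divides each of $T$ jobs among $n$ workers with private costs. Every task must respect a deadline and a bound $\varepsilon$ on its failure probability, and each worker's mean completion time and mean time to failure must be learnt. For this problem Bhat, Padmanabhan, Jain and Narahari gave a mechanism that is truthful within each job and has vanishing average regret. We give a deterministic mechanism that is exactly truthful over the whole horizon and individually rational, for every realization of the workers' performance. With probability $1-\gamma$ it meets all constraints and has regret $O(\sqrt{T\log(n/\gamma)/\varepsilon})$ plus a start-up term, when completion times have bounded relative variance. We prove that this rate is optimal up to a constant factor, even if costs are public. The number of jobs given to a non-optimal worker set is bounded independently of $T$. We also answer the open question of Bhat et al.\ on payments: with regret $T^{\alpha}$, $1/2\le\alpha<2/3$, the least attainable overpayment relative to VCG is $T^{1-\alpha/2}$, up to logarithmic factors.
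\end{abstract}

\section{Introduction}
A requester on a crowdsourcing platform rarely knows how much work a person can be trusted with. A large task may finish late, and a long stretch of work invites mistakes. The safe amount has to be inferred from earlier tasks, while the price has to be obtained from the worker himself.

Suppose, for example, that a long recording must be transcribed every day. The requester would like to give the cheapest transcribers as much as they can safely handle. Each transcriber is paid according to the cost of replacing him, which depends on what has been learnt about his rivals. He may therefore profit from a low bid that keeps a rival out of work, so that the rival's ability is never discovered. A mechanism can be truthful on each single day and still reward this plan.

Bhat et al.~\cite{bhat} introduced this model and the mechanism TD-UCB. Their theorems give incentive compatibility and individual rationality, selection of the optimal worker set after $O(n^2\Delta^{-2}\log T)$ jobs, where $\Delta$ is the spare capacity of that set, and average regret tending to zero. Their incentive analysis compares utilities within one job. Remark~\ref{rem:example} explains why it does not carry over to total utility. We strengthen each of the three theorems, as follows.

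\begin{enumerate}
\item \emph{\textbf{Non-strategic, with learning:}} We give a rule that raises each worker's quota towards his capacity and never lowers it (Section~\ref{sec:non}). Under this rule the greedy allocation is exactly what it would be if every worker were observed in every job (Lemma~\ref{lem:shadow}).
\item \emph{\textbf{Strategic, with learning:}} This identity yields a deterministic mechanism, RATCHET, in which no misreport increases a worker's utility in any job, present or future, on any realization (Theorem~\ref{thm:ic}).
\item \emph{\textbf{Regret analysis:}} At a fixed confidence level, the number of jobs with a non-optimal worker set has a bound that is free of $T$ and polylogarithmic in $n$ (Theorem~\ref{thm:set}). The regret is $O(\sqrt{T\log(n/\gamma)/\varepsilon})$, with no assumption on $\Delta$ (Theorem~\ref{thm:regret}). A lower bound matches this in $T$, $n$, $\gamma$ and $\varepsilon$ simultaneously (Theorem~\ref{thm:lower}).
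\item \emph{\textbf{Payment analysis:}} With a warm-up of about $\sqrt T$ jobs, RATCHET keeps the optimal order of regret in $T$ and pays within $\tilde O(T^{3/4})$ of the full-information VCG payment. We determine the trade-off between the two quantities (Section~\ref{sec:pay}).
\end{enumerate}

\section{Previous Work}
We first discuss learning under unknown constraints, and then learning with strategic agents.

Without incentives, our problem is related to safe linear bandits~\cite{amani,pacchiano}, where pessimism about the constraints is standard. Gangrade et al.~\cite{gangrade} show that regret or constraint violation must be of order $\sqrt T$ over an unknown polytope. Lattimore et al.~\cite{lattimore} divide a resource greedily using lower confidence bounds. Our estimator uses the median of means, which Bubeck et al.~\cite{bubeck} applied to heavy-tailed bandits. Our confidence levels combine the horizon-dependent choice of MOSS~\cite{moss} with an iterated-logarithm choice as in~\cite{lil}.

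With incentives, exact truthfulness usually slows learning. For deterministic pay-per-click auctions that are truthful on every realization, Babaioff et al.~\cite{bss} and Devanur and Kakade~\cite{dk} prove $\Omega(T^{2/3})$ lower bounds on welfare and revenue regret, respectively. Babaioff, Kleinberg and Slivkins~\cite{bks} reach $\tilde O(\sqrt T)$ by randomly perturbing bids, with truthfulness in expectation over the perturbation. For procurement with unknown values, Chen, Feng and Zhao~\cite{chen} obtain either exact truthfulness with regret $\tilde O(T^{2/3})$, or regret $\tilde O(\sqrt T)$ with a gain of $\tilde O(T^{3/4})$ from misreporting under a margin condition. They freeze prices after a bid-independent phase. We borrow this device, but freeze only the pivot term of a Groves payment~\cite{groves}. That Groves payments are truthful for a rule that optimizes over a fixed range is classical~\cite{nr}, and Athey and Segal~\cite{as} use such payments in Bayesian dynamic problems. Kandasamy et al.~\cite{kandasamy} observe that VCG prices depend on outcomes that an efficient learner seldom tries, and deduce a $T^{2/3}$ bound on a combined regret. Our payment lower bound builds on this observation.

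The closest work is~\cite{bhat}, from which we take the model and the pessimistic greedy allocation. The other results concern different models. What is new here is that learning can be arranged so that the bids, although they decide who is observed, have no effect on the range over which the allocation is optimal.

\section{The Model}
There are $n\ge2$ workers and $T$ identical jobs. The ingredients, following~\cite{bhat}, are these.
\begin{enumerate}
\item \textbf{Job Parameters.} In job $t$, worker $i$ receives a task of size $x_i(t)\ge0$, where $\sum_i x_i(t)=1$. The deadline is $D$ and the failure threshold is $\varepsilon\in(0,1)$. Put $\lambda=\ln\frac1{1-\varepsilon}$, so that $\varepsilon\le\lambda\le2\varepsilon$ when $\varepsilon\le1/2$.
\item \textbf{Worker Parameters.}
\begin{enumerate}
\item \emph{Completion time:} A task of size $x$ in job $t$ lasts $x\tau_{i,t}$. Here $\tau_{i,t}>0$ has unknown mean $\rho_i$, and $\E\tau_{i,t}^2\le v\rho_i^2$ for a known $v\ge1$. This covers the log-normal times with a known second-moment bound used in~\cite{bhat}.
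\item \emph{Time to failure:} The first error occurs at time $\phi_{i,t}$, which is exponential with unknown mean $\beta_i$. The requester sees the duration of each nonempty task, and sees $\phi_{i,t}$ if it falls within the task. Remark~\ref{rem:probe} treats coarser observations.
\item \emph{Cost:} A task of size $x$ costs $c_ix$, where $c_i\in[\underline c,\bar c]$ is private. Put $d=\bar c-\underline c>0$.
\end{enumerate}
All the variables $\tau_{i,t},\phi_{i,t}$ are independent, and their laws do not depend on $t$. A \emph{realization} is a table of their values.
\item \textbf{Goal.} The requester minimizes $\sum_ic_ix_i(t)$ subject to $x_i(t)\rho_i\le D$ and $1-e^{-x_i(t)\rho_i/\beta_i}\le\varepsilon$. An allocation is thus \emph{feasible} if $x_i(t)\le a_i$ for all $i$, where
\[a_i=\min\{2,\;D/\rho_i,\;\lambda\beta_i/\rho_i\}\]
is the \emph{capacity} of worker $i$. The truncation at $2$ does not affect feasibility.
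\end{enumerate}

The known ranges of $\rho_i$ and $\beta_i$ provide bounds $\underline a\le a_i\le\bar a$, with $\underline a\le1$ and $\bar a\le2$. We assume $n\underline a\ge1$, which the algorithm of~\cite{bhat} also needs in order to allocate its first job. Fix a confidence parameter $\gamma\in(0,1/100]$ and write
\[\kappa=\bar a/\underline a\le2n,\qquad H=v+1/\lambda,\qquad L=\ln(n/\gamma)>5.\]
From here on, constants in $O(\cdot)$ are absolute unless we say otherwise.

\section{The Case of Non-Strategic Workers}\label{sec:non}
\subsection{Learning the Capacities}
Most tasks end without a failure, so $\beta_i$ cannot be estimated by a plain average. We use the number of failures per unit of exposure. Fix a worker, drop his index, and put $\theta=1/\beta$ and $w=1/a$. A task of size $x$ reveals $\tau$, $Y=\one\{\phi\le x\tau\}$ and $Z=\min\{\phi,x\tau\}$. From the averages $\bar\tau,\bar Y,\bar Z$ over a block of $s$ such tasks, define
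\[\hat\theta=\bar Y/\bar Z,\qquad \hat w=\max\{1/2,\;\bar\tau/D,\;\bar\tau\hat\theta/\lambda\}.\]

\begin{lemma}\label{lem:block}
If $0<x\le a$ and $s\ge128H$, then $|\sqrt{\hat w}-\sqrt w|\le16\sqrt{H/(xs)}$ with probability at least $3/4$.
\end{lemma}
\begin{proof}
Let $\nu=\E Z$. Integrating over $\phi$ for fixed $\tau$ gives $\E Y=\theta\nu$ and $\theta\E Z^2=2\E[YZ]$. Hence
\[\E[Y-\theta Z]=0,\qquad \E(Y-\theta Z)^2=\theta\nu,\qquad \E Z^2\le2\nu/\theta.\]
Let $U=\theta x\tau$ and $\mu=\E U=\theta x\rho\le\lambda$. By Cauchy--Schwarz,
\[\theta\nu=\E[1-e^{-U}]\ge\E\frac U{1+U}\ge\frac{\mu^2}{\E[U(1+U)]}\ge\frac\mu{1+v\mu}.\]
In particular $\nu\ge x\rho/(\lambda H)$. We also have $\E Z^2\le4v\nu^2$. Indeed, if $v\mu\le1$, then $\nu\ge x\rho/2$ and $\E Z^2\le vx^2\rho^2$. If $v\mu>1$, then $\theta\nu\ge1/(2v)$ and $\E Z^2\le2\nu^2/(\theta\nu)$.

By Chebyshev's inequality, the three bounds
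\[|\bar\tau/\rho-1|\le4\sqrt{v/s},\qquad \bar Z\ge\nu/2,\qquad|\bar Y-\theta\bar Z|\le4\sqrt{\theta\nu/s}\]
fail with probabilities at most $1/16$, $16v/s\le1/8$ and $1/16$. Suppose that they all hold. Then $\bar\tau\le3\rho/2$ and, since $\rho\theta/\lambda\le w$,
\begin{equation}\label{eq:theta}
\frac\rho\lambda|\hat\theta-\theta|\le\frac{8\rho}\lambda\sqrt{\frac\theta{\nu s}}\le8\sqrt{\frac{wH}{xs}}.
\end{equation}
Comparing the two maxima term by term, and using $w\le\sqrt{w/x}$, we get
\[|\hat w-w|\le w|\bar\tau/\rho-1|+\frac{\bar\tau}\lambda|\hat\theta-\theta|\le(4+12)\sqrt{\frac{wH}{xs}}.\]
Finally, $|\sqrt{\hat w}-\sqrt w|\le|\hat w-w|/\sqrt w$.
\end{proof}

Each worker holds a \emph{quota} $\ell$, initially $\underline a$. A task is \emph{full} if its size equals his current quota. We learn from full tasks only, and group them into consecutive stages $j=1-J,\,2-J,\dots$, where $J=\lceil\log_4\kappa\rceil\le n$. Let $K=\lceil2^{18}HL\rceil$. Stage $j$ consists of $K_j=2^{\max\{j,0\}}K$ full tasks. Put
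\[\psi_j=0\quad(j\le0),\qquad\psi_j=\min\{2\ln(j+1),\,|\ln(K_j/T)|\}\quad(j\ge1).\]
Let $r_j$ be the least odd integer with $r_j\ge16L+8\psi_j$, and let $s_j=\lfloor K_j/r_j\rfloor$ and $\eta_j=16\sqrt{H/s_j}$. At the end of stage $j$, form $r_j$ disjoint blocks of $s_j$ of its tasks, take the median $\tilde w$ of their estimates $\hat w$, and set
\begin{equation}\label{eq:update}
\ell\leftarrow\max\Bigl\{\ell,\;\min\bigl\{1,\;(\sqrt{\tilde w}+\eta_j/\sqrt\ell)^{-2}\bigr\}\Bigr\}.
\end{equation}
We have $r_j\le17(L+\psi_j)\le17\cdot2^{\max\{j,0\}}L$. Therefore $s_j\ge K_j/(2r_j)\ge4096H$ and $\eta_j\le1/4$. For $j\ge1$, stage $j$ ends after $S_j=(J+2^{j+1}-2)K$ full tasks in total, and we define
\begin{equation}\label{eq:sigma}
\sigma_j=12\eta_j=O\Bigl(\sqrt{H(L+\psi_j)/K_j}\Bigr).
\end{equation}

\begin{lemma}\label{lem:quota}
Suppose that the size of each task is chosen before its outcome is drawn. With probability at least $1-\gamma$, every worker $i$ has $\ell_i\le a_i$ at all times, and has $\ell_i\ge\min\{1,(1-\sigma_j)a_i\}$ from the end of his stage $j$ onwards, for every $j\ge1$.
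\end{lemma}
\begin{proof}
The pairs $(\tau,\phi)$ used by a worker's successive full tasks are i.i.d., and his quota is constant within a stage. Call a stage \emph{bad} if it starts with $\ell\le a$ and ends with $|\sqrt{\tilde w}-\sqrt w|>\eta_j/\sqrt\ell$. In a bad stage more than half of the blocks violate the bound of Lemma~\ref{lem:block}. By Hoeffding's inequality this has probability at most $e^{-r_j/8}\le e^{-2L-\psi_j}$. Also
\[\sum_je^{-\psi_j}\le J+\sum_{j\ge1}(j+1)^{-2}+\sum_{j\ge1}\min\{K_j/T,\,T/K_j\}\le n+5.\]
So the probability that some worker has a bad stage is at most $n(n+5)e^{-2L}\le\gamma$.

Suppose that no stage is bad. Consider a stage that starts with $\ell\le a$, and put $q=\sqrt{a/\ell}\ge1$. Then $\sqrt w\le\sqrt{\tilde w}+\eta_j/\sqrt\ell\le\sqrt w(1+2\eta_jq)$, so the new quota satisfies
\begin{equation}\label{eq:rec}
\min\{1,\;a(1+2\eta_jq)^{-2}\}\le\ell'\le a.
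\end{equation}
By induction, $\ell\le a$ always. The new value of $q$ is at most $\max\{\sqrt2,1+q/2\}=1+q/2$. Initially $q\le\sqrt\kappa\le2^J$, so $q\le3$ from the start of stage $1$ onwards. For $j\ge1$, the lower bound now follows from \eqref{eq:rec} and $(1+6\eta_j)^{-2}\ge1-12\eta_j$.
\end{proof}

\begin{remark}[Coarser Observations]\label{rem:probe}
The algorithm of~\cite{bhat} treats each task as lasting at least $\delta$, and records only whether an error occurs by time $\delta$. If $Y$ is this indicator, let $\hat\theta$ be $-\delta^{-1}\ln(1-\bar Y)$, clipped to the known range of $\theta$. This is a Lipschitz function of $\bar Y$ that equals $\theta$ at $\E Y$. Chebyshev's inequality then gives \eqref{eq:theta} with a larger $H$, depending on $\delta$, $\lambda$ and the known ranges. All our upper bounds hold with that $H$, and the incentive results are unchanged.
\end{remark}

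\subsection{A Greedy Allocation}
Write $\ell(B)=\sum_{i\in B}\ell_i$. Given quotas of total at least $1$ and an order of the workers, the \emph{greedy allocation} gives each worker in turn the smaller of his quota and the unassigned part of the job. Equivalently, each prefix $B$ of the order receives $\min\{1,\ell(B)\}$. For $b\in[\underline c,\bar c]^n$, define
\[C(b;\ell)=\min\Bigl\{\sum_ib_ix_i:\ 0\le x\le\ell,\ \sum_ix_i=1\Bigr\}.\]

\begin{lemma}\label{lem:cost}
The greedy allocation in increasing order of $b$ attains $C(b;\ell)$. If $\min\{1,(1-\sigma)a_i\}\le\ell_i\le a_i$ for all $i$, where $\sigma\ge0$, then $0\le C(b;\ell)-C(b;a)\le d\sigma$.
\end{lemma}
\begin{proof}
Let $B_z=\{i:b_i\le z\}$. Every allocation satisfies $\sum_ib_ix_i=\bar c-\int_{\underline c}^{\bar c}x(B_z)\,dz$. The greedy allocation attains the largest possible value $x(B_z)=\min\{1,\ell(B_z)\}$ for every $z$. Under the hypothesis, $0\le\min\{1,a(B)\}-\min\{1,\ell(B)\}\le\sigma$ for every set $B$. Integrating gives the second claim.
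\end{proof}

Our algorithm has an optional warm-up, governed by an integer $m\ge0$. Its only purpose is to reduce payments, and one may take $m=0$ until Section~\ref{sec:pay}. Let $g=\max\{1,\lfloor1/\bar a\rfloor\}$ and $M=m\lceil n/g\rceil\le3n\bar am$, and assume $M\le T$.

\begin{center}
\fbox{\parbox{0.93\textwidth}{
\textbf{Algorithm 1: RATCHET Allocation}\\
\textbf{Input:} a vector $b$ of costs or bids, and $m\ge0$.
\begin{enumerate}
\item \emph{Initialize.} Set all quotas to $\underline a$. Split the workers by index into $\lceil n/g\rceil$ groups of size at most $g$.
\item \emph{Jobs $1,\dots,M$.} For each group in turn, allocate $m$ jobs greedily, placing that group first and otherwise ordering by index.
\item \emph{Jobs $M+1,\dots,T$.} Allocate greedily in increasing order of $b$, breaking ties by index.
\item \emph{After every job,} record the full tasks, and apply \eqref{eq:update} to each worker who has completed a stage.
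\end{enumerate}}}
\end{center}

Let $\ell(t)$ be the vector of quotas at the start of job $t$. It depends on $b$, since $b$ decides who receives full tasks. For $t>M$, define the \emph{shadow quota} $\ell^\circ_i(t)$ as the quota that worker $i$ would hold, on the same realization, if he had received a full task in each of the jobs $M+1,\dots,t-1$. Shadow quotas are nondecreasing in $t$ and do not depend on $b$. The requester cannot in general compute them. The next lemma shows that she nevertheless allocates as if she knew them.

\begin{lemma}\label{lem:shadow}
For every realization, every $b$ and every $t>M$, the allocation $x(t)$ is the greedy allocation for the quotas $\ell^\circ(t)$ in the order of step 3. In particular, $x(t)\le\ell^\circ(t)$ and $\sum_ib_ix_i(t)=C(b;\ell^\circ(t))$.
\end{lemma}
\begin{proof}
Number the workers in the order of step 3. If every worker had a full task in all of the jobs $M+1,\dots,t-1$, then $\ell(t)=\ell^\circ(t)$ and we are done. Otherwise let $k$ be the first worker in the order who received less than his quota in one of these jobs, and let $t'<t$ be the first such job for $k$.

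Each worker $i<k$ has equal actual and shadow quotas up to and including job $t$. The same holds for $k$ up to and including job $t'$. Since $k$ was not filled in job $t'$,
\[\sum_{i\le k}\ell_i^\circ(t')=\sum_{i\le k}\ell_i(t')>1.\]
Neither kind of quota decreases, so both sums still exceed $1$ at job $t$. Therefore
\[\min\Bigl\{1,\sum_{i\le j}\ell_i(t)\Bigr\}=\min\Bigl\{1,\sum_{i\le j}\ell^\circ_i(t)\Bigr\}\qquad\text{for all }j.\]
For $j<k$ the summands agree, and for $j\ge k$ both sides are $1$. These prefix totals determine the greedy allocation.
\end{proof}

\section{The Case of Strategic Workers: RATCHET}
Each worker now submits a bid $b_i\in[\underline c,\bar c]$ before the first job, and Algorithm~1 runs on the bids. We also consider a variant in which bids may be revised, and each job is allocated and paid for according to the current bids.

\subsection{Payment Scheme}
In our notation, TD-UCB pays worker $i$ the VCG amount
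\begin{equation}\label{eq:old}
C\bigl((\bar c,b_{-i});\ell(t)\bigr)-\sum_{j\ne i}b_jx_j(t),
\end{equation}
with its own pessimistic capacities as $\ell(t)$. The first term depends on earlier allocations, and hence on the bid of worker $i$.

\begin{remark}[Manipulation Across Jobs]\label{rem:example}
The following example, with idealized estimates, shows the effect. Take two workers, cost range $[0,1]$, $c=(0.1,0.2)$, $\rho=(1,1/2)$, $D=1$ and a slack failure constraint. Let a worker's pessimistic capacity be $1/2$ initially and $1/(\rho_i+s^{-1/2})$ after $s$ tasks. Under truthful bids, worker 2 receives $O(t^{-1/2})$ of job $t$, and his total utility is $O(\sqrt T)$. If he bids $0$, he receives all of every job from the fifth onwards, and the estimate for worker 1 stays at $2/3$. Rule \eqref{eq:old} then pays him $0.1\cdot\frac23+\frac13=0.4$ per job, a utility of $0.2$ per job.
\end{remark}

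RATCHET evaluates the first term at the quotas held when the warm-up ends:
\begin{equation}\label{eq:pay}
p_i(t)=\begin{cases}\bar c\,x_i(t),&t\le M,\\[2pt]
C\bigl((\bar c,b_{-i});\ell(M+1)\bigr)-\sum_{j\ne i}b_jx_j(t),&t>M.\end{cases}
\end{equation}
This uses observed quantities only. The second term still depends on what is learnt under the submitted bids, and Lemma~\ref{lem:shadow} is what controls that dependence.

\subsection{Properties of the RATCHET Mechanism}
\begin{definition}[Utility]
For a fixed realization, $u_i(b;t)=p_i(t)-c_ix_i(t)$ is the utility of worker $i$ in job $t$ when the \emph{entire run} uses the bids $b$.
\end{definition}
\begin{definition}[Incentive Compatibility and Individual Rationality]\label{def:ic}
A mechanism is \emph{ex-post DSIC} if $\sum_tu_i(c_i,b_{-i};t)\ge\sum_tu_i(b;t)$ for all $i$, $c_i$, $b$ and all realizations. It is \emph{ex-post IR} if the left side is always nonnegative. The random seed of a randomized mechanism counts as part of the realization.
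\end{definition}

\begin{theorem}\label{thm:ic}
\emph{(a)} For every realization and all $i$, $c_i$, $b$, $t$, RATCHET satisfies
\[u_i(c_i,b_{-i};t)\ge\max\{0,\;u_i(b;t)\}.\]
It is therefore ex-post DSIC and ex-post IR, and remains so under any discounting.

\emph{(b)} Suppose that bids may be revised. After any history, a truthful bid maximizes the utility from the current job and makes it nonnegative. If the other workers keep their bids fixed, no adaptive strategy of worker $i$ gives him a higher expected utility in any job than always bidding $c_i$.
\end{theorem}
\begin{proof}
For $t\le M$, the utility is $(\bar c-c_i)x_i(t)\ge0$ and does not depend on bids. Let $t>M$ and $h_i=C((\bar c,b_{-i});\ell(M+1))$. No bid of worker $i$ enters $h_i$, and his utility is
\begin{equation}\label{eq:util}
h_i-\Bigl(c_ix_i(t)+\sum_{j\ne i}b_jx_j(t)\Bigr).
\end{equation}

(a) By Lemma~\ref{lem:shadow}, $x(t)\le\ell^\circ(t)$ whatever he bids. So \eqref{eq:util} is at most $h_i-C((c_i,b_{-i});\ell^\circ(t))$, and by the same lemma the bid $c_i$ attains this value. The value is nonnegative because $c_i\le\bar c$ and $\ell^\circ(t)\ge\ell(M+1)$.

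(b) The first claim follows from \eqref{eq:util}, Lemma~\ref{lem:cost} and $\ell(t)\ge\ell(M+1)$. For the second, generate the deviating run as follows. The $y$-th full task of worker $j$ after the warm-up uses the pair $(\tau_{j,M+y},\phi_{j,M+y})$, and his other tasks after the warm-up use independent copies. Each task still receives a fresh pair, so the law of the run is unchanged. Now $\ell_j(t)=\ell_j^\circ(t_j)$ for some $t_j\le t$, and hence $x(t)\le\ell(t)\le\ell^\circ(t)$. The upper bound in (a) applies again, and we take expectations.
\end{proof}

\section{Regret Analysis}
In this section the bids are truthful. Number the workers in the order of step 3 of Algorithm~1.

\begin{definition}[Optimal Worker Set and Separation]
Let $k^*$ be the least $k$ with $a_1+\dots+a_k\ge1$. The optimal worker set is $\{1,\dots,k^*\}$, and its separation is $\Delta=a_1+\dots+a_{k^*}-1\in[0,2)$.
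\end{definition}
\begin{definition}[Regret]
$R_T=\sum_{t=1}^T\bigl(\sum_ic_ix_i(t)-C(c;a)\bigr)$.
\end{definition}

Let $\mathcal G$ be the event of Lemma~\ref{lem:quota} for the process that runs the warm-up and then gives every worker a full task in every job. This is the process that defines $\ell^\circ$. The event $\mathcal G$ does not depend on the costs, and $\Prob(\mathcal G)\ge1-\gamma$.

\begin{theorem}\label{thm:set}
If $\Delta>0$, then on $\mathcal G$ RATCHET employs exactly the optimal worker set in every job after the first
\[M+O\Bigl(HL\ln(2\kappa)+\frac H{\Delta^2}\Bigl(L+\ln\ln\frac8\Delta\Bigr)\Bigr).\]
\end{theorem}
\begin{proof}
Let $j\ge1$ be least with $\sigma_j\le\Delta/3$, and let $t>M+S_j$. The shadow quotas are positive, and those of the first $k^*-1$ workers sum to less than $1$. Those of the first $k^*$ workers sum to at least $\min\{1,(1-\Delta/3)(1+\Delta)\}=1$. By Lemma~\ref{lem:shadow}, exactly the first $k^*$ workers are employed.

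It remains to bound $S_j\le(J+2^{j+1})K$. The case $j=1$ is immediate. If $j>1$, then $\sigma_{j-1}>\Delta/3$ and \eqref{eq:sigma} give $2^j=O(\Delta^{-2}(1+(\ln j)/L))$. This forces $j=O(\ln(8/\Delta))$, and substituting back gives the claim.
\end{proof}

\begin{theorem}\label{thm:regret}
On $\mathcal G$, every allocation of RATCHET is feasible, and for every cost vector
\[R_T\le dM+O\bigl(d\sqrt{HLT}+dHL\ln(2\kappa)\bigr).\]
\end{theorem}
\begin{proof}
Feasibility follows from Lemmas~\ref{lem:quota} and~\ref{lem:shadow}. Each of the first $M+S_1$ jobs has regret at most $d$, and $S_1=O(HL\ln(2\kappa))$. If $M+S_j<t\le M+S_{j+1}$ with $j\ge1$, the regret of job $t$ is $C(c;\ell^\circ(t))-C(c;a)\le d\sigma_j$, by Lemmas~\ref{lem:quota}--\ref{lem:shadow}. There are at most $2K_j$ such jobs, and none unless $K_j\le T$. By \eqref{eq:sigma},
\[\sum_{j\ge1:\,K_j\le T}K_j\sigma_j=O\Bigl(\sum_{j\ge1:\,K_j\le T}\sqrt{HK_j\bigl(L+\ln(T/K_j)\bigr)}\Bigr)=O\Bigl(\sqrt{HLT}\sum_{y\ge0}\sqrt{\frac{y+2}{2^y}}\Bigr),\]
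where $y=\lfloor\log_2(T/K_j)\rfloor$. The last series converges.
\end{proof}

We turn to lower bounds. Call an algorithm, possibly randomized, \emph{$\gamma$-safe} on a class of instances if on each of them all its allocations are feasible with probability at least $1-\gamma$. In the instances below, all completion times have one fixed law with mean $\rho$, which may be log-normal, and $D\ge2\rho$. Given $a\le2$ and $\zeta\in(0,1/2]$, call a worker \emph{strong} if his failure rate $1/\beta_i$ is $\theta=\lambda/(a\rho)$, and \emph{weak} if it is $(1+\zeta)\theta$. His capacity is then $a$ or $a/(1+\zeta)$, respectively.

Let $X_i=\sum_tx_i(t)$. The likelihood ratio of the observations, for worker $i$ weak against worker $i$ strong, is $\Lambda_i=\prod(1+\zeta)^Ye^{-\zeta\theta Z}$, where the product runs over his tasks.

\begin{lemma}\label{lem:lr}
Let worker $i$ be strong under $\Prob$ and weak under $\Prob'$, all else being equal. For every number $\xi\ge0$,
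\[\E\bigl[\Lambda_i^{-1}\one\{X_i\le\xi\}\bigr]\le e^{\lambda\zeta^2\xi/a}.\]
If an event $\mathcal E$ is determined by the run and implies $X_i\le\xi$, then $\Prob(\mathcal E)^2\le\Prob'(\mathcal E)\,e^{\lambda\zeta^2\xi/a}$.
\end{lemma}
\begin{proof}
For a task of size $x$, integration over $\phi$ gives
\[\E\bigl[(1+\zeta)^{-Y}e^{\zeta\theta Z}\mid\tau\bigr]=1+\frac{\zeta^2}{1-\zeta^2}\bigl(1-e^{-(1-\zeta)\theta x\tau}\bigr)\le1+\zeta^2\theta x\tau.\]
The mean of the right side is at most $e^{\lambda\zeta^2x/a}$. So $\Lambda_i^{-1}e^{-\lambda\zeta^2X_i/a}$, evaluated job by job, is a supermartingale starting at $1$. This proves the first claim. The second follows from $\Prob(\mathcal E)^2\le\E[\Lambda_i\one_{\mathcal E}]\,\E[\Lambda_i^{-1}\one_{\mathcal E}]$.
\end{proof}

\begin{theorem}\label{thm:lower}
The following hold even if the costs are public.

\emph{(a)} For every algorithm that is $\gamma$-safe for $n$ workers with capacities in $[1/n,2/n]$, there is such an instance on which, with probability at least $1/6$,
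\[R_T\ge\frac d{60}\min\bigl\{T,\sqrt{LT/\lambda}\bigr\}.\]

\emph{(b)} Let $0<\Delta\le1/4$. For every algorithm that is $\gamma$-safe for two workers with capacities in $[1/2,2]$, there is such an instance with separation $\Delta$ on which, with probability at least $2/3$, no job $t\le\ln(1/\gamma)/(8\lambda\Delta^2)$ uses the optimal worker set.
\end{theorem}
\begin{proof}
(a) Put $k=\lfloor n/2\rfloor$, $a=2/n$ and $\zeta=\frac12\min\{1,\sqrt{\ln(k/\gamma)/(\lambda T)}\}$. Workers $1,\dots,k$ are \emph{cheap} and have cost $\underline c$. The others have cost $\bar c$. A uniformly random subset $W$ of the cheap workers is weak, and all other workers are strong. Since $2/3\le ka\le1$, the optimal allocation fills every cheap worker to capacity.

Let $A$ be the set of cheap workers who receive more than $a/(1+\zeta)$ in some job. Let $\mathcal F$ be the event that all allocations are feasible. On $\mathcal F$ we have $A\cap W=\emptyset$ and $X_i\le aT$ for all $i$. Write $\Prob_V$ for the law of the run given $W=V$. Changing one cheap worker at a time from strong to weak gives
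\[\E\Bigl[\one_{\mathcal F}\sum_{i\in A}\Lambda_i\Bigr]\le2^{-k}\sum_V\sum_{i\le k,\ i\notin V}\Prob_{V\cup\{i\}}\bigl(A\cap V=\emptyset,\ i\in A\bigr)=\Prob(|A\cap W|=1)\le\gamma.\]
Each cheap worker is strong with probability $1/2$, so Lemma~\ref{lem:lr} gives
\[\E\Bigl[\one_{\mathcal F}\sum_{i\in A}\Lambda_i^{-1}\Bigr]\le\frac k2e^{\lambda\zeta^2T}\le\frac k2(k/\gamma)^{1/4}.\]
By Cauchy--Schwarz, $\E[\one_{\mathcal F}|A|]\le k(\gamma/k)^{3/8}/\sqrt2\le0.126k$. Hence $\Prob(\mathcal F,\ |A|\ge0.4k)\le0.315$.

We also have $\Prob(|W|\le k/2)\ge1/2$. So with probability at least $0.5-0.315-0.01>1/6$, the run is feasible and at least $k/10$ strong cheap workers lie outside $A$. In every job each of them leaves capacity at least $a\zeta/(1+\zeta)\ge2a\zeta/3$ unused, and that work is done at cost $\bar c$. Thus $R_T\ge dT\,ka\zeta/15\ge2dT\zeta/45$. Since $\ln(k/\gamma)\ge L-\ln3\ge3L/4$, this is at least the stated amount. Some fixed $W$ attains the same probability.

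(b) Let worker 1 be the cheaper one, with $a=1+\Delta$ and $\zeta=2\Delta$, and let worker 2 have capacity $1/2$. If worker 1 is strong, the optimal set is $\{1\}$ and its separation is $\Delta$. If he is weak, giving him a whole job is infeasible. Stop the run after $t_0=\min\{T,\lfloor\ln(1/\gamma)/(8\lambda\Delta^2)\rfloor\}$ jobs, and let $\mathcal E$ be the event that he has received a whole job. Lemma~\ref{lem:lr} gives $\Prob(\mathcal E)^2\le\gamma e^{4\lambda\Delta^2t_0}\le\sqrt\gamma<1/9$.
\end{proof}

Take $m=0$, and note that $R_T\le dT$ always. If $\varepsilon\le1/2$ and $v=O(1/\varepsilon)$, Theorems~\ref{thm:regret} and~\ref{thm:lower}(a) show that the optimal regret on the class in (a) is
\[\Theta\Bigl(d\min\Bigl\{T,\sqrt{T\ln(n/\gamma)/\varepsilon}\Bigr\}\Bigr).\]
Exact truthfulness therefore costs at most a constant factor in regret. Under the same conditions, part (b) shows that Theorem~\ref{thm:set} is tight for two workers, apart from the iterated logarithm.

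\section{Payment Analysis}\label{sec:pay}
Bhat et al.\ examine payments by simulation and leave theoretical bounds open. We compare with the VCG payments of a requester who knows the capacities.

\begin{definition}[Overpayment]
Let $x^*$ be the greedy allocation for $c$ and $a$, and let $p_i^*=C((\bar c,c_{-i});a)-\sum_{j\ne i}c_jx_j^*$. The overpayment under truthful bids is $\Pi_T=\sum_t\sum_i(p_i(t)-p_i^*)$.
\end{definition}

\begin{theorem}\label{thm:payup}
If $m\ge(2J+8)K$, then on $\mathcal G$ RATCHET satisfies
\[|\Pi_T|\le dM+O\Bigl(dnT\sqrt{H(L+\ln\ln m)/m}\Bigr).\]
\end{theorem}
\begin{proof}
Since $c_ix_i^*\le p_i^*\le\bar cx_i^*$, each warm-up job contributes at most $d$ in absolute value. On $\mathcal G$ the quotas within a group sum to at most $1$, so every worker completes at least $m$ full tasks in the warm-up. Choose $j\ge1$ with $m/8<K_j\le m/4$. Then $S_j\le JK+2K_j\le m$, so every worker completes stage $j$ in the warm-up. By \eqref{eq:sigma}, $\sigma_j=O(\sqrt{H(L+\ln\ln m)/m})$.

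For $t>M$, Lemma~\ref{lem:shadow} shows that $\sum_i(p_i(t)-p_i^*)$ equals
\[\sum_i\Bigl[C\bigl((\bar c,c_{-i});\ell(M+1)\bigr)-C\bigl((\bar c,c_{-i});a\bigr)\Bigr]-(n-1)\Bigl[C(c;\ell^\circ(t))-C(c;a)\Bigr].\]
By Lemmas~\ref{lem:quota} and~\ref{lem:cost}, each bracket lies in $[0,d\sigma_j]$.
\end{proof}

With the other parameters fixed, $m=\lceil\sqrt T\rceil$ gives regret $O(\sqrt T)$ and overpayment $\tilde O(T^{3/4})$. Rule \eqref{eq:pay} may pay a worker more than $\bar c$ per unit of work, and may pay an idle worker. We now show that the exponent $3/4$ is necessary, and that capping payments at $\bar c$ per unit would rule out regret near $\sqrt T$. We rescale to $[\underline c,\bar c]=[0,1]$ by $b_i\mapsto(b_i-\underline c)/d$ and $p_i\mapsto(p_i-\underline cx_i)/d$. This divides utilities, regret and overpayment by $d$.

\begin{theorem}\label{thm:paylow}
Let $T\ge2$, $I=\lceil\log_2T\rceil$, $\gamma\le\min\{1/100,1/(4I^2)\}$ and $R\ge1$. Consider an ex-post DSIC and ex-post IR mechanism for two workers with capacities in $[1/2,1]$. Suppose that on every such instance, with probability at least $1-\gamma$, its allocations are feasible and $R_T\le R$. Put
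\[\zeta=\min\Bigl\{\frac12,\ \sqrt{\frac{\ln(1/\gamma)}{16\lambda R}}\Bigr\}.\]

\emph{(a)} On some instance, $\Pi_T\ge\zeta T/4-2IR$ with probability at least $1/2$.

\emph{(b)} If a worker's total payment never exceeds $\bar c$ times his total work, then
\[R\ge\min\Bigl\{\frac T{32I},\ \Bigl(\frac T{64I}\Bigr)^{2/3}\Bigl(\frac{\ln(1/\gamma)}\lambda\Bigr)^{1/3}\Bigr\}.\]
\end{theorem}
\begin{proof}
Worker 1 has capacity $1$. Worker 2 has cost $1/2$, bids truthfully, and is strong or weak with $a=3/4$. Fix a realization. Let $X(z)$ and $P(z)$ be the total work and payment of worker 1 when he bids $z$. By truthfulness,
\[U(z):=P(z)-zX(z)=\max_{z'}\{P(z')-zX(z')\}\]
is convex, with subgradient $-X(z)$ at $z$. So $X$ is nonincreasing, and we obtain Myerson's identity~\cite{myerson}
\begin{equation}\label{eq:myerson}
P(0)=U(1)+\int_0^1X(z)\,dz,
\end{equation}
in which $U(1)\ge0$ by individual rationality.

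The optimal total work of worker 1 at cost $z$ is $X^*(z)=T$ for $z<1/2$, and $X^*(z)=T(1-a_2)$ for $z>1/2$. A feasible run at cost $z\neq1/2$ has regret $|z-\frac12|\,|X(z)-X^*(z)|$. By a union bound, with probability at least $1-2I\gamma\ge1-\sqrt\gamma$ we have $|X(z)-X^*(z)|\le2^yR$ at all the points $z=\frac12\pm2^{-y}$, $y=1,\dots,I$. Since $X$ is monotone, each of the $2(I-1)$ intervals between consecutive points on the same side of $1/2$ then contributes at most $R$ to $\int|X-X^*|$. The central interval has length at most $2/T$ and contributes at most $2$. So in either instance, with probability at least $1-\sqrt\gamma$,
\begin{equation}\label{eq:int}
\Bigl|\int_0^1X(z)\,dz-T(1-a_2/2)\Bigr|\le2IR.
\end{equation}

(a) Let $c_1=0$. Then $p_2^*=0$ and $p_1^*=1-a_2/2$. The latter equals $5/8$ if worker 2 is strong, and is at least $5/8+\zeta/4$ if he is weak. In the run with bids $(0,1/2)$, consider the event
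\[\mathcal E=\{X_2\le2R\ \text{ and }\ P(0)<5T/8+\zeta T/4-2IR\}.\]
In the weak instance, \eqref{eq:myerson} and \eqref{eq:int} give $\Prob'(\mathcal E)\le\sqrt\gamma$. In the strong instance, Lemma~\ref{lem:lr} then gives
\[\Prob(\mathcal E)^2\le\sqrt\gamma\,e^{8\lambda\zeta^2R/3}\le\gamma^{1/3},\]
so $\Prob(\mathcal E)\le0.47$. The regret of this run is $X_2/2$, so $\Prob(X_2>2R)\le0.01$. Hence in the strong instance $P(0)\ge5T/8+\zeta T/4-2IR$ with probability at least $1/2$. The total payment to worker 2 is nonnegative by individual rationality, and (a) follows.

(b) The cap forces $U(1)=0$. In the strong instance, \eqref{eq:myerson} and \eqref{eq:int} now give $P(0)\le5T/8+2IR$ with probability at least $0.9$. This event intersects the one found in (a), so $\zeta T\le16IR$. Substituting the value of $\zeta$ gives the claim.
\end{proof}

\begin{corollary}
In the setting of Theorem~\ref{thm:paylow}, fix $\varepsilon$ and $v$, and let $\gamma=1/T$. There is a constant $C_0$ such that, for large $T$ and $C_0\sqrt{T\ln T}\le R\le T^{2/3}/\ln T$, the least overpayment that such a mechanism can guarantee with probability $1-\gamma$ is $\Theta(T\sqrt{(\ln T)/R})$. The constants depend only on $\varepsilon$ and $v$.
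\end{corollary}
\begin{proof}
In this range $IR=o(T\sqrt{(\ln T)/R})$, so the lower bound follows from Theorem~\ref{thm:paylow}(a). For the upper bound take $m=\lfloor R/4\rfloor$, so that $M\le R/2$. Theorem~\ref{thm:regret} gives $R_T\le R$ if $C_0$ is large enough, and Theorem~\ref{thm:payup} bounds the overpayment.
\end{proof}

\section{Future Work}
Several questions remain open.
\begin{enumerate}
\item[a)] Our payment bounds are tight in $T$. We do not know their optimal dependence on $n$.
\item[b)] The stage lengths were chosen to keep the proofs short, and their constants are large. Theorem~\ref{thm:ic} holds for any nondecreasing quota computed from the worker's own full tasks. Sharper confidence bounds can therefore be substituted, and should be tested empirically.
\item[c)] Lemma~\ref{lem:shadow} uses the fact that the order of the workers is the same in every job. It would be interesting to know whether exact truthfulness and regret of order $\sqrt T$ are compatible when private costs change between jobs.
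\end{enumerate}

\end{document}
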